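# The Limits of Covariance Sphering by Linear Compression in terms of the Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian projection to $k$ dimensions makes a covariance of effective dimension $r$ nearly spherical, with a distortion of at most about $\sqrt{k/r}$. We ask whether a linear map chosen with full knowledge of $m$ class covariances can do better on all of them at once. For $k\to\infty$, $\log m=o(k)$ and $\limsup k/r<1$, we prove that the Gaussian guarantee is optimal in the worst case, including its leading constant, **if and only if $mk/r\to\infty$**. Above this threshold we construct covariances that defeat every linear map. Below it we improve the Gaussian guarantee by a constant factor, by adapting a small fraction of the rows. The lower bound also gives a sharp limit on the covariance misspecification factor in the analysis of compressive Fisher discriminants.

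**Keywords:** lower bounds, extreme eigenvalues, random projection, effective dimension, Fisher discriminant classification

## 1. Introduction

Consider $m$ classes in $\mathbb R^d$ with covariances $\Sigma_1,\dots,\Sigma_m$, compressed by a $k\times d$ matrix $R$. The Fisher Linear Discriminant (FLD) uses one covariance model for all classes, so it pays a price when the matrices $R\Sigma_iR^T$ differ in shape.

Dasgupta (1999) observed that random projection makes covariances more spherical. Kabán (2015) gave a dimension-free form of this effect with explicit constants, and used it to bound the price of misspecification. Her eigenvalue bounds are asymptotically attained when $R$ is Gaussian. This leaves open whether a different $R$, designed for the covariances at hand, would do better.

**Definition 1.** The *effective dimension* of a covariance $\Sigma\ne0$ is $r(\Sigma)=\operatorname{Tr}(\Sigma)/\lambda_{\max}(\Sigma)$. The *distortion* of a positive definite matrix $A$ is
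$$\Delta(A)=\frac{\sqrt{\lambda_{\max}(A)}-\sqrt{\lambda_{\min}(A)}}{\sqrt{\lambda_{\max}(A)}+\sqrt{\lambda_{\min}(A)}},$$
and $\Delta(A)=1$ if $A$ is singular. For integers $2\le k\le r$ put
$$\Delta^*(m,k,r)=\sup_{\Sigma_1,\dots,\Sigma_m}\ \inf_{R\in\mathbb R^{k\times d}}\ \max_i\Delta(R\Sigma_iR^T),$$
where the supremum is over all $d$ and all covariances in $\mathbb R^d$ with $r(\Sigma_i)\ge r$.

Kabán's bounds (Lemma 2 below) and a union bound give
$$\Delta^*(m,k,r)\le\frac{\sqrt k+\sqrt{2\log(4m)}}{\sqrt r}.\tag{1}$$
We determine when the term $\sqrt{k/r}$ can be improved. Let $\epsilon$ be small, $k$ large, and $k/r$ bounded away from 1. We show that $C\epsilon^{-6}r/k$ classes can rule out an improvement by the factor $1-\epsilon$. With at most $c\epsilon^{-3/2}r/k$ classes and $\log m\le\epsilon^2k/4$, this improvement is always available. The critical number of classes is therefore of order $r/k$.

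Later work on the sphering effect treats sub-Gaussian projections (Jeong et al., 2020) and the loss of covariance shape under random maps (Sao, 2026). In those results the map is drawn independently of the covariances. The same is true of the lower bounds for subspace embeddings by Nelson & Nguyen (2014). Larsen & Nelson (2016) allow the map to depend on the data, and prove that the Johnson–Lindenstrauss lemma for point sets is optimal among linear maps, up to constants. Our lower bound follows their strategy of a random instance and a net over all maps.

The closest results on designed compressions concern zero distortion. Knill et al. (2000) show that $m$ Hermitian matrices compress to scalars on a common $k$-dimensional subspace once $d$ is of order $m^2k$. Liu (2026) finds the sharp threshold for $k=2$ over $\mathbb C$. Weaver (2018) gives an obstruction with about $d/k$ projections of rank less than $k$. To our knowledge, no earlier result determines the best achievable distortion in terms of the effective dimension.

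Section 2 develops the spectral tools. Section 3 states and proves the main results.

## 2. Bounds near the Spectral Edges of a Compressive Covariance

### 2.1. Background

Fix $\rho\in(0,1)$. The letters $c,C$ denote positive constants that depend only on $\rho$ and may change between occurrences. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. A Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries.

**Lemma 2 (Kabán, 2015).** *Let $G$ be a $k\times d$ Gaussian matrix, $\Sigma$ a covariance, and $t>0$. Each of the following holds w.p. at least $1-e^{-t^2/2}$, the second provided that $k<\lfloor r(\Sigma)\rfloor$:*
$$\sqrt{\lambda_{\max}(G\Sigma G^T)}\le\sqrt{\operatorname{Tr}\Sigma}+\sqrt{\|\Sigma\|}(\sqrt k+t),$$
$$\sqrt{\lambda_{\min}(G\Sigma G^T)}\ge\sqrt{\operatorname{Tr}\Sigma}-\sqrt{\|\Sigma\|}(\sqrt k+t).$$

This is Lemma 4 of that paper applied to $\Sigma/\|\Sigma\|$. Its proof bounds the expectations and then uses Gaussian concentration, so it covers every $t>0$.

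**Lemma 3 (see Ledoux, 2001; Bhatia, 1997).** *(a) If $f$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\Pr[f-\mathrm Ef>Lt]\le e^{-t^2/2}$ and $\operatorname{Var}f\le L^2$.*

*(b) The ordered vector of singular values is 1-Lipschitz from $\|\cdot\|_F$ to $\ell_2$. The ordered vector of eigenvalues of a symmetric matrix is 1-Lipschitz from $\|\cdot\|_1$ to $\ell_1$.*

Write $W_{k,n}=XX^T$ for a $k\times n$ Gaussian matrix $X$. For $0\le y\le\sqrt\rho$, let $\nu_y$ be the probability measure on $[-2,2]$ with density
$$\frac{\sqrt{4-x^2}}{2\pi(1+y^2+yx)}.$$
This density lies between $c\sqrt{4-x^2}$ and $C\sqrt{4-x^2}$. Also,
$$\int\frac{1+y^2+yx}{2\mp x}\,d\nu_y(x)=\frac1{2\pi}\int_{-2}^2\frac{2\pm x}{\sqrt{4-x^2}}\,dx=1.\tag{2}$$

**Lemma 4 (Marchenko & Pastur, 1967; Bai & Yin, 1988).** *Put $y=\sqrt{k/n}$ and $x_j=(\lambda_j(W_{k,n})-n-k)/\sqrt{kn}$. For each fixed Lipschitz function $\phi$,*
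$$\mathrm E\Big|\frac1k\sum_j\phi(x_j)-\int\phi\,d\nu_y\Big|\to0\quad\text{as }k\to\infty,\text{ uniformly in }n\ge k/\rho.$$

To obtain this uniform version, pass to a subsequence on which $y$ converges. The two cited theorems give weak convergence in probability when the limit is positive and zero, respectively. The identity $\mathrm E\,k^{-1}\sum_j(x_j+y)^2=(k+1)/k$ supplies uniform integrability.

### 2.2. New bounds

Given $\ell\le k$, let $u(A)$ and $l(A)$ be the averages of the $\ell$ largest and the $\ell$ smallest eigenvalues of a symmetric $k\times k$ matrix $A$. The function $u$ is convex and $l$ is concave.

**Lemma 5 (A fixed preconditioner does not shrink the edges).** *Let $\epsilon\in(0,1)$, $k_0(\epsilon,\rho)\le k\le\rho n$, and $\ell=\lceil c\epsilon^{3/2}k\rceil$ with $c$ small enough. For every symmetric $T$ with $\operatorname{Tr}T^2=k$,*
$$\mathrm E\,u(TW_{k,n}T)\ge\big(\sqrt n+(1-\tfrac\epsilon4)\sqrt k\big)^2,\qquad \mathrm E\,l(TW_{k,n}T)\le\big(\sqrt n-(1-\tfrac\epsilon4)\sqrt k\big)^2.$$

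**Lemma 6 (Uniform control of compressed fluctuations).** *Let $G_1,\dots,G_p$ be independent $d\times n$ Gaussian matrices, with $k\le n$ and $2k\le d$. Put $Z_i=G_iG_i^T-nI$. W.p. at least $1-81^{kd}e^{-pk^2/2}$, all $k\times d$ matrices $A,B$ satisfy*
$$\frac1p\sum_i\|AZ_iB^T\|_1\le56\,k\sqrt{kn}\,\|A\|\|B\|.$$

**Lemma 7 (Few eigenvalues lie near the edges).** *Let $\gamma\in(0,1)$ and $k_0(\gamma,\rho)\le k\le\rho r$, with $r$ an integer. Let $0\preceq\Sigma\preceq I$ have trace $r$, and let $\lambda_j$ be the eigenvalues of $G\Sigma G^T$ for a $k\times d$ Gaussian $G$. Put*
$$\sigma=\sqrt{kr},\qquad\lambda_\pm=(\sqrt r\pm\sqrt k)^2,\qquad J=\{j:\lambda_j\notin[\lambda_-+\gamma\sigma,\ \lambda_+-\gamma\sigma]\}.$$
*W.p. at least $1-3e^{-c\gamma^7k^2}$, for both signs,*
$$|J|\le C\gamma^{3/2}k,\qquad\sum_{j\notin J}\frac{\lambda_j}{|\lambda_\pm-\lambda_j|}\le(1+C\gamma^{3/2})\,\sigma.\tag{3}$$

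**Proof of Lemma 5.** Write $W=W_{k,n}$. The matrix $TWT$ has the same eigenvalues as $W^{1/2}T^2W^{1/2}$. The function $N\mapsto\mathrm E\,u(W^{1/2}NW^{1/2})$ is convex and invariant under orthogonal conjugation of $N$. The average of $OT^2O^T$ over orthogonal $O$ is $I$, so Jensen's inequality gives $\mathrm E\,u(TWT)\ge\mathrm E\,u(W)$. Likewise $\mathrm E\,l(TWT)\le\mathrm E\,l(W)$.

Put $\eta=(1-\sqrt\rho)\epsilon/4$. In the coordinates of Lemma 4, it suffices to show that the expected top average is at least $2-2\eta$ and the expected bottom average is at most $-2+2\eta$.

We have $\nu_y[2-\eta/2,2]\ge c\epsilon^{3/2}$. Apply Lemma 4 to a Lipschitz function between the indicators of $[2-\eta/2,\infty)$ and $[2-\eta,\infty)$. It shows that w.p. tending to one, at least $\ell$ of the $x_j$ are at least $2-\eta$. The top average is always at least the mean of all the $x_j$, which has a bounded second moment. So its expectation is at least $2-\eta-o(1)$. The bottom average is treated in the same way. □

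**Proof of Lemma 6.** Fix $A,B$ of norm at most 1, and restrict $Z_i$ to a $2k$-dimensional subspace containing their rows. This gives $\|AZ_iB^T\|_1\le\|W_i-nI\|_1$, with $W_i$ independent copies of $W_{2k,n}$.

Let $s_{ij}=\sqrt{\lambda_j(W_i)}$ and $D^2=\sum_{i,j}(s_{ij}-\sqrt n)^2$. Then $D$ is a 1-Lipschitz function of the underlying Gaussians, and
$$\mathrm ED^2\le\frac pn\,\mathrm E\|W_1-nI\|_F^2=2k(2k+1)p\le6pk^2.$$
Hence $D\le4k\sqrt p$ w.p. at least $1-e^{-pk^2/2}$. In that case
$$\sum_{i,j}|s_{ij}^2-n|\le2\sqrt n\sqrt{2kp}\,D+D^2\le28\,pk\sqrt{kn}.$$
Take a union bound over pairs from a $1/4$-net of the operator norm ball, of size at most $9^{kd}$. By bilinearity, the supremum over the ball is at most twice the maximum over the net. □

**Proof of Lemma 7.** Put $y=\sqrt{k/r}$ and $x_j=(\lambda_j-r-k)/\sigma$, so that $J=\{j:|x_j|>2-\gamma\}$. Let $\bar x_j$ be $x_j$ clipped to $[-3,3]$.

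Define $\psi(x)=1/(2-x)$ on $[-3,2-\gamma]$. Extend it by a constant on the left and by its tangent line on the right. Let $\phi$ be any of the three functions
$$\psi(x),\qquad\psi(-x),\qquad(|x|-2+2\gamma)_+/\gamma.$$
Each is convex and $\gamma^{-2}$-Lipschitz, and satisfies $\phi(\bar x_j)\le\phi(x_j)$.

The matrix $\Sigma$ is a convex combination of rank-$r$ orthogonal projections, and $\sum_j\phi(x_j)$ is a convex function of $\Sigma$. Its expectation is therefore at most its value for $W_{k,r}$, to which Lemma 4 applies.

Next, $\bar x_j$ is a $(2\sqrt5/\sqrt k)$-Lipschitz function of $\sqrt{\lambda_j}$, since $x_j\le3$ implies $\lambda_j\le5r$. By Lemma 3(b), $k^{-1}\sum_j\phi(\bar x_j)$ is $(C\gamma^{-2}/k)$-Lipschitz in $G$. So for large $k$, with the stated probability, all three functions satisfy
$$\frac1k\sum_j\phi(\bar x_j)\le\int\phi\,d\nu_y+2\gamma^{3/2}.\tag{4}$$

The third function is at least 1 at $\bar x_j$ for $j\in J$, and its integral is at most $C\gamma^{3/2}$. This bounds $|J|$.

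For $j\notin J$ we have
$$\frac{\lambda_j}{|\lambda_\pm-\lambda_j|}=\frac r\sigma\cdot\frac{1+y^2+yx_j}{2\mp x_j}=\frac r\sigma\big[(1\pm y)^2\psi(\pm\bar x_j)\mp y\big].$$
For $j\in J$ the bracket is at least $-1$. Since $\psi(x)\le1/(2-x)$ on $[-2,2)$, eq. (2) shows that the bracket has $\nu_y$-integral at most 1. Summing over $j$, and using (4) and $rk/\sigma=\sigma$, gives (3). □

## 3. Application to the best possible compression in terms of the *effective dimension*

**Theorem 8 (No linear map improves the Gaussian constant).** *Let $\epsilon\in(0,1)$, $k_0(\epsilon,\rho)\le k\le\rho r$, and $m\ge C\epsilon^{-6}r/k$. There are $m$ covariances of effective dimension at least $r$, in dimension $d\le C\epsilon^{-2}r$, such that every $k\times d$ matrix $R$ satisfies*
$$\max_i\Delta(R\Sigma_iR^T)>(1-\epsilon)\sqrt{k/r}.$$

**Theorem 9 (Fewer classes always allow an improvement).** *There are $\epsilon_0,c_0>0$, depending only on $\rho$, with the following property. Let $0<\epsilon\le\epsilon_0$, $k_0(\epsilon,\rho)\le k\le\rho r$, and*
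$$m\le c_0\,\epsilon^{-3/2}\,r/k,\qquad\log m\le\epsilon^2k/4.$$
*For any $m$ covariances in $\mathbb R^d$ of effective dimension at least $r$, there is a $k\times d$ matrix $R$ such that for all $i$,*
$$\big(1-(1-\epsilon)\sqrt{k/r}\big)^2I\ \preceq\ \frac{R\Sigma_iR^T}{\operatorname{Tr}\Sigma_i}\ \preceq\ \big(1+(1-\epsilon)\sqrt{k/r}\big)^2I.$$

Together these locate the threshold.

**Corollary 10 (Asymptotic optimality).** *Suppose $k\to\infty$, $\log m=o(k)$ and $\limsup k/r<1$. Then*
$$\frac{\Delta^*(m,k,r)}{\sqrt{k/r}}\to1\quad\text{if and only if}\quad\frac{mk}r\to\infty.$$

**Proof.** If $mk/r\to\infty$, combine (1) with Theorem 8 for each fixed $\epsilon$. Otherwise $mk/r$ is bounded along a subsequence. There Theorem 9 applies with some fixed small $\epsilon$, and the ratio is eventually at most $1-\epsilon$. □

In Kabán's error bound, misspecification enters through $g(\kappa)=\sqrt\kappa/(1+\kappa)$. Here $\kappa$ is the condition number of a compressed class covariance relative to the model covariance. The ideal value of $g$ is $1/2$, and we put $g(\infty)=0$.

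**Corollary 11 (Limit on the misspecification factor).** *For the covariances of Theorem 8, every $R$, and every positive definite $k\times k$ model covariance $S$, some class $i$ has*
$$g\big(\kappa(S^{-1/2}R\Sigma_iR^TS^{-1/2})\big)<\frac12\cdot\frac{r-(1-\epsilon)^2k}{r+(1-\epsilon)^2k}.$$

**Proof.** Apply Theorem 8 to $S^{-1/2}R$, and use $g=(1-\Delta^2)/(2(1+\Delta^2))$. □

In the regime of Corollary 10, a Gaussian $R$ with $S=I$ achieves $g\ge(1-o(1))\frac{r-k}{2(r+k)}$ for all classes. So the limit is sharp when $mk/r\to\infty$.

This factor measures a real loss. Take a Gaussian class with compressed covariance $A\succ0$, and test it against a class at compressed mean difference $\mu$. FLD with model $S$ and known means misclassifies it with probability
$$\Phi\Big(-\frac{\mu^TS^{-1}\mu}{2\sqrt{\mu^TS^{-1}AS^{-1}\mu}}\Big),$$
where $\Phi$ is the standard normal distribution function. This equals $\Phi(-g\sqrt{\mu^TA^{-1}\mu})$ when $S^{-1/2}\mu$ is the sum of the two extreme unit eigenvectors of $S^{-1/2}AS^{-1/2}$. Note that this $\mu$ depends on $R$ and $S$. We do not claim an error lower bound for projections that are also adapted to the means.

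If we give up the sharp constant, explicit examples work for every $k\ge2$. They also show that the term $\log m$ in (1) is needed.

**Proposition 12 (Explicit examples).** *Let $2\le k\le r$.*

*(a) If $m\ge24r/k$, then $\Delta^*(m,k,r)\ge\frac16\sqrt{k/r}$.*

*(b) If $m\ge(17r)^4$, then $\Delta^*(m,k,r)\ge c\min\{1,\sqrt{(\log m)/r}\}$, with $c$ absolute.*

Thus $\Delta^*$ has the order $\min\{1,\sqrt{(k+\log m)/r}\}$ whenever $24r/k\le m\le e^k$ or $m\ge(17r)^4$.

### 3.1. Proof of Theorem 8

Put $\theta=\sqrt{k/r}$ and $\delta=(1-\epsilon)\theta$. For a large constant $C_1$, set
$$n=\lceil(1+\epsilon/4)r\rceil,\qquad d=\lceil(64/\epsilon)^2n\rceil,\qquad p=\lceil C_1\epsilon^{-6}r/k\rceil.$$
For large $k$ we have $n\le(1+\epsilon/2)r$. Take $\Sigma_0=I_d$ and $\Sigma_i=G_iG_i^T$ for $1\le i\le p$, with $G_i$ as in Lemma 6. Repeat classes if necessary to reach $m$.

**Effective dimensions.** By Lemmas 2 and 3, w.p. at least $1-2pe^{-n/2}$, every $i$ satisfies $\|G_i\|_F\ge\sqrt{dn}-2\sqrt n$ and $\|G_i\|\le\sqrt d+2\sqrt n$. Then
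$$r(\Sigma_i)\ge n\big(1-4\sqrt{n/d}\big)^2\ge r.$$

**The candidate maps.** Suppose that $R$ has distortion at most $\delta$ on $\Sigma_0$. Scale it so that $\|R\|_F^2=k$. Its singular values then lie between $\frac{1-\delta}{1+\delta}$ and $\frac{1+\delta}{1-\delta}$. By polar decomposition, $R$ belongs to
$$\mathcal R=\Big\{TV^T:\ V^TV=I_k,\ T\succ0,\ \operatorname{Tr}T^2=k,\ \|T-I\|\le\frac{2\theta}{1-\sqrt\rho}\Big\}.$$
All members of $\mathcal R$ have norm at most $C$. With $\ell$ as in Lemma 5, define
$$U(R)=\frac1p\sum_{i=1}^pu(R\Sigma_iR^T),\qquad L(R)=\frac1p\sum_{i=1}^pl(R\Sigma_iR^T).$$
Averaging over $\ell$ eigenvalues gives concentration at rate $pk^2$. It is this rate that lets $p$ be as small as order $r/k$.

**One fixed map.** For $R=TV^T\in\mathcal R$, each $R\Sigma_iR^T$ with $i\ge1$ is distributed as $TW_{k,n}T$. So Lemma 5 bounds $\mathrm EU(R)$ and $\mathrm EL(R)$.

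By Lemma 3(b), $\sqrt{U(R)}$ and $\sqrt{L(R)}$ are $(C/\sqrt{p\ell})$-Lipschitz in $(G_1,\dots,G_p)$. By the variance bound, their means are within $C/\sqrt{p\ell}$ of $\sqrt{\mathrm EU(R)}$ and $\sqrt{\mathrm EL(R)}$. Hence, w.p. at least $1-2\exp(-c\epsilon^{7/2}pk^2)$,
$$\sqrt{U(R)}\ge\sqrt n+(1-\tfrac{3\epsilon}8)\sqrt k,\qquad\sqrt{L(R)}\le\sqrt n-(1-\tfrac{3\epsilon}8)\sqrt k.\tag{5}$$

**All maps.** Let $\zeta=c\epsilon^{5/2}$. In operator norm, take a $\zeta\theta$-net of the admissible $T$ and a $\zeta$-net of the admissible $V$. Together they give a subset of $\mathcal R$ of size at most
$$(C/\zeta)^{2kd}\le\exp(C\epsilon^{-5/2}kr).$$
We have $\epsilon^{7/2}pk^2\ge C_1\epsilon^{-5/2}kr$. So for large $C_1$, w.p. tending to one as $k\to\infty$, (5) holds throughout this subset. The conclusion of Lemma 6 and the bounds on the effective dimensions also hold w.p. tending to one. Fix a realisation with all these properties.

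For $R\in\mathcal R$, let $R'=T'V'^T$ be its net point. Then $\|R-R'\|\le C\zeta$, and
$$R\Sigma_iR^T-R'\Sigma_iR'^T=n(T^2-T'^2)+(R-R')Z_iR^T+R'Z_i(R-R')^T.$$
By Lemma 6, the average over $i$ of the trace norm of this difference is at most
$$C\zeta\big(nk\theta+k\sqrt{kn}\big)\le C\zeta k\sqrt{kn}.$$
By Lemma 3(b), $U$ and $L$ therefore differ between $R$ and $R'$ by at most $C\zeta\epsilon^{-3/2}\sqrt{kn}$. Both right-hand sides in (5) are at least $(1-\sqrt\rho)\sqrt n$. So if the constant in $\zeta$ is small enough, every $R\in\mathcal R$ satisfies
$$\sqrt{U(R)}\ge\sqrt n+(1-\tfrac\epsilon2)\sqrt k,\qquad\sqrt{L(R)}\le\sqrt n-(1-\tfrac\epsilon2)\sqrt k.\tag{6}$$

If some $R$ had distortion at most $\delta$ on every class, then after scaling $R\in\mathcal R$ and $U(R)\le\big(\frac{1+\delta}{1-\delta}\big)^2L(R)$. By (6) this would force
$$\delta\ge(1-\tfrac\epsilon2)\sqrt{k/n}\ge(1-\tfrac\epsilon2)(1-\tfrac\epsilon4)\theta>(1-\epsilon)\theta,$$
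a contradiction. ■

### 3.2. Proof of Theorem 9: the first block of rows

We draw most rows at random. We then choose the remaining rows to be nearly uncorrelated, within every class, with the directions near the two spectral edges. This lets us add them without widening the spectrum beyond the target. Controlling new rows through a resolvent is in the spirit of the barrier method of Batson et al. (2012).

Scale each $\Sigma_i$ to have trace $r$, so that $\Sigma_i\preceq I$. We must place the $k$ singular values of every $R\Sigma_i^{1/2}$ in $[a,b]$, where
$$a=\sqrt r-(1-\epsilon)\sqrt k,\qquad b=\sqrt r+(1-\epsilon)\sqrt k.$$
Let $\omega$ be a small constant depending only on $\rho$. The constants $c,C$ below do not depend on $\omega$. Set $\epsilon_0=\omega^4$ and $\gamma=\epsilon/\omega$, so that $\gamma^{3/2}\le\epsilon$. Put
$$k_1=\lfloor(1-3\epsilon)^2k\rfloor,\quad k_2=k-k_1,\quad\sigma=\sqrt{k_1r},\quad\lambda_\pm=(\sqrt r\pm\sqrt{k_1})^2.$$
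For large $k$ we have $k_2\le7\epsilon k$ and $\sigma^2\le kr\le2\sigma^2$. Also $a^2\le\lambda_-$ and $\lambda_+\le b^2$.

Let $R_1$ be a $k_1\times d$ Gaussian matrix, and put $X_i=R_1\Sigma_i^{1/2}$. Write $\sqrt{\lambda_{ij}}$ for the singular values of $X_i$ and $v_{ij}$ for its right singular vectors.

Apply Lemma 2 with $t=\epsilon\sqrt k$, and Lemma 7 with $k_1$ rows. Since $\log m\le\epsilon^2k/4$, w.p. tending to one every class satisfies (3), with its own edge set $J_i$, as well as
$$\big|\sqrt{\lambda_{ij}}-\sqrt r\big|\le(1-2\epsilon)\sqrt k\quad\text{for all }j.$$
In particular,
$$cr\le\lambda_{ij}\le4r,\qquad a^2+c\epsilon\sigma\le\lambda_{ij}\le b^2-c\epsilon\sigma.\tag{7}$$

### 3.3. The covariance of the second block

Let $Q$ be the orthogonal projection onto the span of all the vectors $\Sigma_i^{1/2}v_{ij}$ with $j\in J_i$. Its rank is at most $q:=C\gamma^{3/2}mk$. Choose $c_0\le1$ small enough that $q\le\omega^2r$.

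Rows with covariance $I-Q$ would avoid all the edge directions. However, they would lose variance $\operatorname{Tr}(\Sigma_iQ)$ in class $i$, and this may far exceed $\sigma$. We restore the lost variance in other directions.

**Claim.** W.p. tending to one, there is an orthogonal projection $Q'$ such that, for every $i$ and every unit vector $v$ in the row space of $X_i$,
$$|\operatorname{Tr}\Sigma_i(Q'-Q)|\le\omega\sigma,\qquad\|Q'\Sigma_i^{1/2}v\|^2\le C\omega.\tag{8}$$

If $k\ge\omega r$, take $Q'=0$, since then $q\le\omega^2r\le\omega\sigma$.

Suppose $k<\omega r$. *Before drawing $R_1$*, cover $[0,q]^m$ by cubes of side $\omega\sigma$. Since $q/(\omega\sigma)\le C\epsilon m/\omega\le m$, at most $(2m)^m$ cubes are needed. For each cube that contains the vector $(\operatorname{Tr}\Sigma_iP)_{i\le m}$ of some orthogonal projection $P$ of rank at most $q$, fix one such $P$. Call this deterministic list $\mathcal Q$.

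For $P\in\mathcal Q$, the matrix $\Sigma_iP\Sigma_i$ has trace at most $q$ and norm at most 1. By Lemma 2, w.p. at least $1-e^{-\omega r/2}$,
$$\|R_1\Sigma_iP\|\le\sqrt q+\sqrt k+\sqrt{\omega r}\le3\sqrt{\omega r}.\tag{9}$$
For large $k$, the logarithm of the number of pairs $(i,P)$ is at most
$$2m\log(2m)\le\epsilon^2mk\le\sqrt\epsilon\,r\le\omega r/4.$$
So (9) holds for all pairs w.p. tending to one.

Take $Q'\in\mathcal Q$ from a cube containing the vector $(\operatorname{Tr}\Sigma_iQ)_{i\le m}$. This gives the first part of (8). For the second part, use (7) to write $v=X_i^Tz$ with $\|z\|\le C/\sqrt r$. Then $Q'\Sigma_i^{1/2}v=Q'\Sigma_iR_1^Tz$, and (9) applies. This proves the claim.

Fix an $R_1$ with all the above properties, and put $\Omega=I-Q+Q'$. Then $0\preceq\Omega\preceq2I$ and $|\operatorname{Tr}(\Sigma_i\Omega)-r|\le\omega\sigma$. For unit vectors $v$,
$$\|\Omega^{1/2}\Sigma_i^{1/2}v\|^2\le\begin{cases}1+C\omega,&v\text{ in the row space of }X_i,\\ C\omega,&v\in\operatorname{span}\{v_{ij}:j\in J_i\}.\end{cases}\tag{10}$$

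### 3.4. Assembling the two blocks

Let $G$ be a fresh $k_2\times d$ Gaussian matrix, and let $R$ consist of $R_1$ stacked above $G\Omega^{1/2}$. Fix a class, drop its index, and put $Y=G\Omega^{1/2}\Sigma^{1/2}$. For $z\in\{a,b\}$ define
$$K_z=\sum_jw_jv_jv_j^T,\qquad w_j=\frac{\lambda_j}{|z^2-\lambda_j|}.$$
By (7), $a^2I\prec XX^T\prec b^2I$. Taking Schur complements, the desired bounds $a^2I\preceq R\Sigma R^T\preceq b^2I$ are therefore equivalent to
$$YY^T-YK_aY^T\succeq a^2I,\qquad YY^T+YK_bY^T\preceq b^2I.\tag{11}$$

We bound each term by Lemma 2 with $t=\sqrt{\epsilon k}$. The total failure probability over all classes is at most $4me^{-\epsilon k/2}$, which is less than 1 for large $k$.

First, $\Omega^{1/2}\Sigma\Omega^{1/2}$ has norm at most 2 and trace within $\omega\sigma$ of $r$. Its effective dimension is at least $r/4>k_2+1$. Hence
$$\|YY^T-rI\|\le\omega\sigma+C\sqrt{\epsilon kr}\le C\omega\sigma.$$

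Second, $YK_zY^T=GHG^T$ with $H=\Omega^{1/2}\Sigma^{1/2}K_z\Sigma^{1/2}\Omega^{1/2}$. By (7) and the definition of $J$,
$$w_j\le\frac{4r}{\gamma\sigma}=\frac{4\omega r}{\epsilon\sigma}\quad(j\notin J),\qquad w_j\le\frac{Cr}{\epsilon\sigma}\quad(j\in J).$$
Split $K_z$ according to these two cases. Then (3) and (10) give
$$\|H\|\le\frac{C\omega r}{\epsilon\sigma},$$
$$\operatorname{Tr}H\le(1+C\omega)(1+C\gamma^{3/2})\sigma+C\omega\,\gamma^{3/2}k\,\frac r{\epsilon\sigma}\le(1+C\omega)\sigma.$$
Since $\|H\|(\sqrt{k_2}+t)^2\le C\omega\sigma$, Lemma 2 yields $\|YK_zY^T\|\le(1+C\sqrt\omega)\sigma$.

Both left-hand sides in (11) are thus within $(1+C\sqrt\omega)\sigma$ of $rI$. On the other hand,
$$b^2-r\ge\lambda_+-r\ge2\sigma,\qquad r-a^2\ge r-\lambda_-=2\sigma-k_1\ge(2-\sqrt\rho)\sigma.$$
Choosing $\omega$ so that $C\sqrt\omega\le1-\sqrt\rho$ gives (11), and completes the proof of Theorem 9. ■

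### 3.5. Proof of Proposition 12

Write $A^\circ=A-(\operatorname{Tr}A/k)I$. Numbers in $[\alpha,\kappa\alpha]$ with mean $\mu$ have variance at most $(\kappa\alpha-\mu)(\mu-\alpha)\le\mu^2(\kappa-1)^2/(4\kappa)$. Applied to eigenvalues, this shows that
$$\Delta(A)\le\delta<1\quad\Longrightarrow\quad\|A^\circ\|_F\le\frac{2\delta}{1-\delta^2}\cdot\frac{\operatorname{Tr}A}{\sqrt k}.\tag{12}$$
In both parts, suppose $R$ has distortion at most $\delta<1$ on all classes, and put $\tau=\|R\|_F^2$.

**(a)** We combine the blocks of Weaver's example using a Hadamard matrix. Let $s=\lfloor k/2\rfloor$, and let $N$ be the least power of two with $Ns\ge2r$, so that $Ns<4r$. Split $\mathbb R^{Ns}$ into $N$ blocks of $s$ coordinates.

For each nonconstant row $\xi$ of the $N\times N$ Sylvester–Hadamard matrix, take two classes: the projections onto the blocks with $\xi_j=1$ and with $\xi_j=-1$. There are fewer than $8r/s\le24r/k$ classes, each of effective dimension $Ns/2\ge r$.

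Let $M_j=R^{(j)}R^{(j)T}$, where $R^{(j)}$ is the $j$-th block of columns of $R$. Since $M_j$ has rank at most $s$,
$$\|M_j^\circ\|_F^2\ge\Big(\frac1s-\frac1k\Big)(\operatorname{Tr}M_j)^2\ge\frac{(\operatorname{Tr}M_j)^2}{2s}.$$
For every row $\xi$, including the constant one, $\sum_j\xi_jM_j$ is a sum or difference of two compressed class covariances whose traces add to $\tau$. Apply (12) and average over the rows:
$$\Big(\frac{2\delta}{1-\delta^2}\Big)^2\frac{\tau^2}k\ge\frac1N\sum_\xi\Big\|\sum_j\xi_jM_j^\circ\Big\|_F^2=\sum_j\|M_j^\circ\|_F^2\ge\frac{\tau^2}{2sN}\ge\frac{\tau^2}{8r}.$$
This forces $\delta\ge\frac16\sqrt{k/r}$.

**(b)** Deleting rows of $R$ cannot increase the distortion, so assume $k=2$. Let $h=\min\{r,\lfloor\frac12\log_2m\rfloor\}$, and let $N$ be the least power of two with $Nh\ge3r$, so that $Nh<6r$.

There is a 4-wise independent family of uniform sign vectors $\xi\in\{\pm1\}^N$ of size at most $8N^2\le\sqrt m$ (Alon et al., 1986). Form all vectors $\chi=(\pm\xi,\dots,\pm\xi)\in\{\pm1\}^{Nh}$, and take the classes $I+\frac12\operatorname{diag}\chi$. There are at most $m$ of them, each of effective dimension at least $Nh/3\ge r$.

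Let $M_j$ be the outer product of the $j$-th column of $R$ with itself. Then $\|M_j^\circ\|_F=\operatorname{Tr}M_j/\sqrt2$. Traceless symmetric $2\times2$ matrices form a plane. So one of the two orthonormal coordinates of $M_j^\circ$, call it $\alpha_j$, satisfies $\sum_j|\alpha_j|\ge\tau/\sqrt8$.

By Hölder's inequality and 4-wise independence, every $x\in\mathbb R^N$ satisfies
$$\mathrm E_\xi|\langle\xi,x\rangle|\ge\frac{\|x\|}{\sqrt3}\ge\frac{\sum_j|x_j|}{\sqrt{3N}}.$$
Sum this over the $h$ groups of coordinates, and choose the best $\xi$ and the best group signs. This gives a $\chi$ with $\sum_j\chi_j\alpha_j\ge\tau/\sqrt{24N}$.

Applying (12) to the classes of $\chi$ and $-\chi$ bounds the same sum by $2\sqrt2\,\tau\delta/(1-\delta^2)$. Hence $\delta\ge c/\sqrt N\ge c\sqrt{h/r}$. ■

## 4. Conclusions

For $k\to\infty$, $\log m=o(k)$ and $\limsup k/r<1$, the dimension-free sphering guarantee of Gaussian projection is asymptotically the best that any linear map can offer exactly when $mk/r\to\infty$. In that case the best misspecification factor that can be guaranteed for compressive FLD is asymptotically $(r-k)/(2(r+k))$. When $mk/r$ stays bounded, adapting a small fraction of the rows gives a constant-factor improvement.

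Our bounds place the number of classes needed to prevent a relative gain of $\epsilon$ between the orders $\epsilon^{-3/2}r/k$ and $\epsilon^{-6}r/k$. We have not determined the correct exponent. We also leave open whether Theorem 9 extends to $k/r\to1$, and whether its projection can be found efficiently, since our construction uses an exponentially long list.

## References

N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. Journal of Algorithms 7, 1986.

Z.D. Bai, Y.Q. Yin. Convergence to the semicircle law. Annals of Probability 16, 1988.

J. Batson, D.A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM Journal on Computing 41, 2012.

R. Bhatia. Matrix Analysis. Springer, 1997.

S. Dasgupta. Learning mixtures of Gaussians. FOCS, 1999.

H. Jeong, X. Li, Y. Plan, Ö. Yılmaz. Sub-Gaussian matrices on sets: optimal tail dependence and applications. arXiv:2001.10631, 2020.

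A. Kabán. Non-asymptotic analysis of compressive Fisher discriminants in terms of the effective dimension. ACML, JMLR W&CP 45, 17–32, 2015.

E. Knill, R. Laflamme, L. Viola. Theory of quantum error correction for general noise. Physical Review Letters 84, 2000.

K.G. Larsen, J. Nelson. The Johnson–Lindenstrauss lemma is optimal for linear dimensionality reduction. ICALP, 2016.

M. Ledoux. The Concentration of Measure Phenomenon. AMS, 2001.

B. Liu. Rank-two scalar compressions and the dimension threshold for a correctable qubit. arXiv:2612.14414, 2026.

V.A. Marchenko, L.A. Pastur. Distribution of eigenvalues for some sets of random matrices. Mathematics of the USSR-Sbornik 1, 1967.

J. Nelson, H.L. Nguyen. Lower bounds for oblivious subspace embeddings. ICALP, 2014.

P. Sao. Exact limits of random projections for preserving geometry: distance recovery, nearest-neighbor rankings, and covariance shape in Gaussian models. arXiv:2609.02155, 2026.

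N. Weaver. The "quantum" Turán problem for operator systems. arXiv:1802.07394, 2018.
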